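\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,esint}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\om}{\Omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pab}{P_{[\alpha,\beta]}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title[Error estimates uniform in the Tikhonov parameter]{Regularity and finite element error estimates for optimal controls of the Burgers and Poisson equations, uniformly in the Tikhonov parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study box-constrained distributed control of the steady scalar Burgers equation, and of the Poisson equation, on a convex polytope of dimension at most three. The Tikhonov parameter $\lambda\in[0,1]$ may vanish. We prove that for a target in $H^{2+\sigma}$, $0<\sigma\le1/2$, all stationary controls are bounded in $H^{\theta\sigma}$, uniformly in $\lambda$, where $\theta>0$ is a small absolute constant. The same bound holds for the stationary controls of the piecewise linear discretization on fine quasi-uniform meshes, if the target is replaced by its Ritz projection. No bang-bang, measure or source condition is assumed. It follows that the discrete controls converge in $L^2$ at an algebraic rate, uniformly in $\lambda$. For the Burgers equation this rate requires quadratic growth of the cost with respect to the state; for the Poisson equation it requires nothing more. For smooth targets in one dimension and $\lambda=0$ we obtain the optimal regularity, $H^s$ for all $s<1/2$.
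\end{abstract}
\maketitle

\section{Introduction}
Let $\om\subset\R^d$, $d\le3$, be a bounded convex polytope. This paper is about the optimal control problem
\[
\mathbf{(P_\lambda)}\quad
\left\{
\begin{aligned}
&\min J_\lambda(y,u)=\frac12\norm{y-y_d}_{L^2(\om)}^2+\frac\lambda2\norm{u}_{L^2(\om)}^2\\
&\text{subject to:}\\
&-\nu\Delta y+y\,b\cdot\nabla y=u\ \text{ in }\om,\qquad y=0\ \text{ on }\partial\om,\\
&\alpha\le u\le\beta\ \text{ a.e. in }\om,
\end{aligned}
\right.
\]
where $\nu>0$, $b\in\R^d$, $\alpha\le0\le\beta$, $\alpha<\beta$ and $0\le\lambda\le1$. For $b=0$ this is the standard model problem of elliptic optimal control. For $d=1$ and $b=1$ it is the Burgers problem of Merino \cite{Me}, with the control acting on the whole interval.

For fixed $\lambda>0$, small data and piecewise linear controls, \cite{Me} obtains the control error $o(h)$ under a second-order condition, and $O(h^{3/2})$ if the optimal control is also piecewise $C^2$. These results follow those of Casas \cite{Ca07} and R\"osch \cite{Ro}. Their constants depend on $\lambda$, and \cite{Me} reports that the observed order falls as $\lambda$ decreases. We ask whether any order of convergence for the controls survives as $\lambda\to0$.

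The difficulty is regularity. For $\lambda=0$ there is no projection formula. The control takes the values $\alpha$ and $\beta$ according to the sign of the adjoint state $\bar p$, and $\bar p$ may vanish on a set of positive measure. Already for $d=1$ one meets Fuller's problem, whose solutions switch infinitely often \cite{ZB}. All rates for the control that we know of in this regime rest on a hypothesis about the unknown solution. One such hypothesis is the measure condition $|\{|\bar p|\le\varepsilon\}|\le C\varepsilon^\kappa$ \cite{WW1,DH,vDH}. Another combines it with a source condition \cite{WW2,vD,PW}. A third is a growth condition in $L^1$ that forces the control to be bang-bang \cite{Jo,FJ}. Without such hypotheses, rates are known for the states \cite{CM,Jo}. The recent regularity theory \cite{FMP} treats a different class of problems, whose solutions are bang-bang.

We show that smoothness of the target can replace all of these hypotheses. Let $y_d\in H^{2+\sigma}(\om)$ with $0<\sigma\le1/2$. As in \cite{Me}, states and controls are discretized in the same piecewise linear space. The meshes are quasi-uniform and sufficiently fine, and the discrete target satisfies Assumption \ref{a:2}. This assumption holds for the Ritz projection of $y_d$, and it covers the unmodified scheme of \cite{Me} on uniform one-dimensional meshes. The viscosity is arbitrary. With an absolute constant $\theta>0$ and $s=\theta\sigma$, we prove the following.
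\begin{itemize}
\item All continuous and discrete stationary controls are bounded in $H^s(\om)$, uniformly in $\lambda\in[0,1]$ and in $h$ (Theorem \ref{t:reg}).
\item If the cost grows quadratically with respect to the state near $\bar u$, there are discrete local solutions with $\norm{\bar u-\bar u_h}_{L^2}\le Ch^{s/5}$ (Theorem \ref{t:err}). For $b=0$ the growth is automatic, and the solutions satisfy
\[
\sup_{0\le\lambda\le1}\norm{\bar u_\lambda-\bar u_{\lambda,h}}_{L^2}\le Ch^{s/5},\qquad \norm{\bar u_\lambda-\bar u_0}_{L^2}\le C\lambda^{s/4}.
\]
\item If $d=1$, $\lambda=0$ and $y_d\in C^\infty(\bar\om)$, every stationary control lies in $H^t$ for all $t<1/2$. Under the growth condition, the Tikhonov error is then $O(\lambda^{1/8-\varepsilon})$ (Theorem \ref{t:1d}). Neither $1/2$ nor $1/8$ can be increased.
\end{itemize}
The regularity statement is false for $\sigma=0$, and without Assumption \ref{a:2} the discrete controls need not converge. Our constant $\theta$ is very small. We do not determine the best regularity exponent for $d\ge2$, or the best order in $h$.

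The proof rests on an alternative in each cube. Either the control is almost constant on a subcube of comparable size, or the near-zeros of the adjoint state are dense and its energy drops by a large factor. Counting over all scales shows that the first case exhausts the domain at an algebraic rate. The counting is in the spirit of mean porosity \cite{KR} and of the subdivision arguments in \cite{LM}. We also borrow inequalities for functions with scattered zeros \cite{NWW}, the energy method for dead cores \cite{Be}, iteration under a maximal function bound \cite{Caf}, and superapproximation \cite{NS}.

Sections \ref{s:problem}--\ref{s:fem} collect the facts we need on the state equation, the optimality conditions and the finite element method. Section \ref{s:main} proves the regularity theorem and the error estimates, and then the sharp one-dimensional result. Section \ref{s:ex} gives examples with known solutions.

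\section{The control problem}\label{s:problem}
Let $U_{ad}=\{u\in L^2(\om):\alpha\le u\le\beta\}$. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the scalar product and norm of $L^2$, and $\norm{\cdot}_D$ for the norm of $L^2(D)$. The mean of $g$ over $D$ is $g_D=\fint_Dg$. Constants $C$ may depend on the data and on the family of meshes, but not on $\lambda$, $h$ or the control under consideration. An \emph{absolute} constant depends on nothing.

Put $|g|_t=\norm{(-\Delta)^{t/2}g}$, with the Dirichlet Laplacian. This quantity is log-convex in $t$. It is equivalent to the $H^t(\om)$ norm for $0\le t<1/2$ and, since $\om$ is convex, to the $H^2$ norm on $H^2\cap H_0^1$ for $t=2$ \cite{Gr}.

\begin{assumption}\label{a:1}
$y_d\in H^{2+\sigma}(\om)$ for some $0<\sigma\le1/2$.
\end{assumption}
This is assumed throughout. The control that would track $y_d$ exactly is
\[
f=-\nu\Delta y_d+y_d\,b\cdot\nabla y_d\in H^\sigma(\om).
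\]
We impose no boundary condition on $y_d$ and no relation between $f$ and the bounds.

\subsection{The state and adjoint equations}
\begin{lemma}\label{l:state}
For $u\in U_{ad}$ the state equation has a unique solution $y(u)\in H_0^1(\om)$, and
\[
-\nu\Delta p-y(u)\,b\cdot\nabla p=y(u)-y_d
\]
has a unique solution $p(u)\in H_0^1(\om)$. For $u,v\in U_{ad}$,
\begin{gather}
\norm{y(u)}_{H^2}+\norm{p(u)}_{H^2}\le C,\qquad \norm{y(u)-y(v)}_{H^1}\le C\norm{u-v}_{H^{-1}},\label{e:state}\\
|u-v|_{-2}\le C\norm{y(u)-y(v)}.\label{e:neg}
\end{gather}
\end{lemma}
\begin{proof}
We have $(y\,b\cdot\nabla y,G(y))=0$ for $y\in H^1_0$ and every Lipschitz function $G$ with $G(0)=0$. So Galerkin's method gives a solution, and the energy estimate and Stampacchia's truncation bound every solution in $H^1\cap L^\infty$. The $H^2$ bound for $y$ follows.

For $a\in L^\infty(\om)^d$, the operator $-\nu\Delta-a\cdot\nabla$ is an isomorphism from $H_0^1$ to $H^{-1}$ \cite[Theorem 8.3]{GT}. Hence so is its adjoint $L_a=-\nu\Delta+\operatorname{div}(a\,\cdot)$. The inverses are uniformly bounded on compact sets of coefficients, and the states are relatively compact in $C(\bar\om)$. This gives the claims on $p(u)$. If $y_1,y_2$ are states for $u,v$, then $L_a(y_1-y_2)=u-v$ with $a=(y_1+y_2)b/2$. This gives uniqueness and the Lipschitz bound. Testing the same equation with functions in $H^2\cap H_0^1$ gives \eqref{e:neg}.
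\end{proof}

\subsection{Existence of optimal controls}
Put $j_\lambda(u)=J_\lambda(y(u),u)$. By \eqref{e:state}, $j_\lambda$ is weakly sequentially lower semicontinuous on $U_{ad}$. Thus $\mathbf{(P_\lambda)}$ has a solution for each $\lambda\in[0,1]$. For $b=0$ the solution is unique.

\section{Optimality conditions}
\subsection{First-order conditions}
The linearized state operator is invertible. By the implicit function theorem, every local solution $\bar u$ satisfies
\begin{equation}\label{e:vi}
(p(\bar u)+\lambda\bar u,v-\bar u)\ge0\qquad\forall v\in U_{ad}.
\end{equation}

\subsection{Quadratic growth}
Second-order conditions that allow $\lambda=0$ give growth with respect to the state, see \cite{Ca12,CM}. We use this property directly.
\begin{definition}
A control $\bar u\in U_{ad}$ with state $\bar y$ satisfies the \emph{growth condition} for $\mathbf{(P_\lambda)}$, with constants $\mu>0$ and $R\in(0,\infty]$, if
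\begin{equation}\label{e:growth}
j_\lambda(v)\ge j_\lambda(\bar u)+\mu\norm{y(v)-\bar y}^2\quad\text{for all }v\in U_{ad}\text{ with }\norm{y(v)-\bar y}\le R.
\end{equation}
\end{definition}
Since the nonlinearity is quadratic, we have, with $\bar p=p(\bar u)$,
\[
j_\lambda(v)-j_\lambda(\bar u)=(\bar p+\lambda\bar u,v-\bar u)+\frac\lambda2\norm{v-\bar u}^2+\frac12\int_\om(1+b\cdot\nabla\bar p)(y(v)-\bar y)^2 .
\]
So \eqref{e:vi} implies \eqref{e:growth} with $R=\infty$ if $\operatorname{ess\,inf}b\cdot\nabla\bar p>-1$. For $b=0$ one can take $\mu=1/2$.

\section{Finite element approximation of the state equation}\label{s:fem}
Consider a quasi-uniform family of simplicial meshes with maximal cell diameter $h\le1$. Let $W_h$ be the space of continuous piecewise linear functions, and put $V_h=W_h\cap H_0^1(\om)$ and $U_{ad,h}=U_{ad}\cap V_h$. Let $\varphi_i$ be the hat functions of the interior nodes $x_i$, and $\Pi_h$ the nodal interpolant. If $\chi\in W_h$ and $\eta$ has bounded $C^2$ norm, then the interpolation and inverse estimates give, on each cell $T$,
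\begin{equation}\label{e:super}
\norm{\eta\chi-\Pi_h(\eta\chi)}_T+h\norm{\nabla(\eta\chi-\Pi_h(\eta\chi))}_T\le Ch^2\norm{\chi}_{H^1(T)}\le Ch\norm{\chi}_T .
\end{equation}
We also use the averaging operator, cf.\ \cite{Car},
\[
M_hg=\sum_i\frac{(g,\varphi_i)}{(1,\varphi_i)}\,\varphi_i .
\]
It is a self-adjoint contraction of $L^2(\om)$ that maps $U_{ad}$ into $U_{ad,h}$, and
\begin{equation}\label{e:M}
\norm{g-M_hg}\le Ch\norm{\nabla g}\qquad\forall g\in H_0^1(\om).
\end{equation}
If $T$ has no boundary vertex and $T^*$ is the union of the cells touching $T$, then
\begin{equation}\label{e:Mloc}
\norm{M_hg}_T\le C\norm g_{T^*},\qquad\norm{g-M_hg}_T\le Ch\norm{\nabla g}_{T^*}.
\end{equation}

\begin{assumption}\label{a:2}
The discrete targets $y_{d,h}\in W_h$ satisfy
\[
\norm{y_d-y_{d,h}}_{H^1}\le Ch,\qquad|(\nabla(y_d-y_{d,h}),\nabla\varphi)|\le Ch^\sigma\norm\varphi\quad\forall\varphi\in V_h .
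\]
\end{assumption}
This is assumed whenever $h>0$.

\begin{remark}
Assumption \ref{a:2} holds for the Ritz projection, the element of $\Pi_hy_d+V_h$ for which $(\nabla(y_d-y_{d,h}),\nabla\varphi)$ vanishes on $V_h$. For $d=1$ this is $\Pi_hy_d$.

On a uniform mesh of $(0,1)$ one may also keep the exact target, as in \cite{Me}. Extend $y_d$ to $H^{2+\sigma}(\R)$, and let $y_{d,h}=\mathcal Py_d$, where $\mathcal P$ is the $L^2(\R)$ projection onto the linear splines with knots $h\mathbb Z$. This changes the discrete cost only by a constant, and the $H^1$ bound is standard. The operator $\mathcal P-\Pi_h$ commutes with the second difference $\delta_h^2$ of step $h$. Summation by parts therefore gives
\[
|((y_d-y_{d,h})',\varphi')|\le Ch^{-2}\norm{(\mathcal P-\Pi_h)\delta_h^2y_d}_\R\norm\varphi\le C\norm{\delta_h^2y_d''}_\R\norm\varphi\le Ch^\sigma\norm\varphi .
\]
\end{remark}

The discrete state $y_h=y_h(u)\in V_h$ and adjoint state $p_h=p_h(u)\in V_h$ are defined by
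\begin{align}
\nu(\nabla y_h,\nabla\varphi)+(y_h\,b\cdot\nabla y_h,\varphi)&=(u,\varphi)&&\forall\varphi\in V_h,\label{e:yh}\\
\nu(\nabla p_h,\nabla\varphi)-(y_h\,b\cdot\nabla p_h,\varphi)&=(y_h-y_{d,h},\varphi)&&\forall\varphi\in V_h.\label{e:ph}
\end{align}

\begin{lemma}\label{l:fem}
There is $h_0>0$ such that, for $h\le h_0$ and $u\in U_{ad}$, these equations are uniquely solvable and
\[
\norm{y(u)-y_h(u)}_{H^1}+\norm{p(u)-p_h(u)}_{H^1}\le Ch,\qquad\norm{y_h(u)}_{L^\infty}+\norm{y_{d,h}}_{L^\infty}\le C.
\]
Moreover, there is $f_h\in L^2(\om)$ with $\norm{f-f_h}\le Ch^\sigma$ and
\begin{equation}\label{e:fh}
\nu(\nabla y_{d,h},\nabla\varphi)+(y_{d,h}\,b\cdot\nabla y_{d,h},\varphi)=(f_h,\varphi)\qquad\forall\varphi\in V_h.
\end{equation}
\end{lemma}
\begin{proof}
By Brouwer's theorem \eqref{e:yh} has solutions, and they are bounded in $H_0^1$. By compactness and the uniqueness in Lemma \ref{l:state}, $\norm{y_h-y(u)}_{L^4}\to0$, uniformly over $u\in U_{ad}$ and all solutions $y_h$. Schatz's duality argument \cite{Sc} shows that, for small $h$, the form of $L_a$ with $a=y(u)b$ satisfies a uniform inf-sup condition on $V_h$. This persists under perturbations of $a$ that are small in $L^4$.

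Taking for $a$ the mean of two discrete solutions, times $b$, gives uniqueness. The error $y(u)-y_h$ satisfies Galerkin orthogonality for $a=(y(u)+y_h)b/2$, so it is $O(h)$ in $H^1$. Equation \eqref{e:ph} is the transposed problem for $a=y_hb$. Its coefficient and right-hand side are $O(h)$ perturbations of the continuous ones in $L^4$, which gives the claims on $p_h$.

The $L^\infty$ bounds follow by comparison with the interpolants, since $\norm\chi_{L^\infty}\le Ch^{-1/2}\norm\chi_{H^1}$ on $W_h$. Hence $\norm{y_{d,h}\nabla y_{d,h}-y_d\nabla y_d}\le Ch$, and the left side of \eqref{e:fh} differs from $(f,\varphi)$ by at most $Ch^\sigma\norm\varphi$. Define $f_h-f\in V_h$ as the Riesz representative of this difference.
\end{proof}

\section{Regularity and approximation of the optimal controls}\label{s:main}
For $0<h\le h_0$ the discrete problem is
\[
\mathbf{(P_{\lambda,h})}\qquad\min_{u\in U_{ad,h}}j_{\lambda,h}(u)=\frac12\norm{y_h(u)-y_{d,h}}^2+\frac\lambda2\norm u^2 .
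\]
We include the continuous problem as the case $h=0$. Then $V_h=H_0^1(\om)$, $U_{ad,h}=U_{ad}$, $y_{d,h}=y_d$, $f_h=f$, and $\Pi_h$ and $M_h$ are the identity.

\begin{definition}
Let $\lambda\in[0,1]$ and $h\in[0,h_0]$. A control $u\in U_{ad,h}$ is \emph{$(\lambda,h)$-stationary} if $(p_h(u)+\lambda u,v-u)\ge0$ for all $v\in U_{ad,h}$.
\end{definition}
Local solutions are stationary. For $u\in U_{ad}$ put
\[
w_h=\nu(y_h(u)-y_{d,h}),\quad q_h=\nu^2p_h(u),\quad a_h=\frac{y_h(u)+y_{d,h}}{2\nu}\,b,\quad c_h=\frac{y_h(u)}\nu\,b,\quad\ell=\nu^2\lambda .
\]
We omit the index when $h=0$. The fields $a_h,c_h$ are uniformly bounded, and \eqref{e:yh}--\eqref{e:fh} give
\begin{align}
(\nabla w_h,\nabla\varphi)-(w_h,a_h\cdot\nabla\varphi)&=(u-f_h,\varphi)&&\forall\varphi\in V_h,\label{e:1}\\
(\nabla q_h,\nabla\varphi)-(c_h\cdot\nabla q_h,\varphi)&=(w_h,\varphi)&&\forall\varphi\in V_h.\label{e:2}
\end{align}
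Stationarity reads
\begin{equation}\label{e:3}
(q_h+\ell u,v-u)\ge0\qquad\forall v\in U_{ad,h}.
\end{equation}

For a cube $Q$, let $tQ$ be the concentric cube with $t$ times its side. To \emph{rescale} a cube of side $r$, or a ball of radius $r$, we dilate it to unit size. We then multiply $w_h$ by $r^{-2}$, $q_h$ and $\ell$ by $r^{-4}$, $h$ by $r^{-1}$, and $a_h,c_h$ by $r$. The values of $u$ and $f_h$ are unchanged. This preserves \eqref{e:1}--\eqref{e:3}, and we keep the same letters for the rescaled objects. Fix $r_0>0$ such that $|a_h|,|c_h|\le1$ after rescaling whenever $r\le r_0$.

\subsection{Cubes on which the adjoint state is small}
If $w_h$ is small, \eqref{e:1} says that $u$ is weakly close to $f_h$. The next lemma turns this into a strong estimate. It is here that we use that controls and states lie in the same discrete space.

\begin{lemma}\label{l:flat}
Let $u$ be $(\lambda,h)$-stationary, let $Q\subset\om$ be a cube of side at most $r_0$, and let $m\in\R$ and $\tau>0$. Suppose that, after rescaling $Q$,
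\[
\norm{w_h}_Q^2+\norm{q_h}_{H^1(Q)}^2+\norm{f_h-m}_Q^2+\ell+h\le\tau .
\]
Then $\fint_{\frac12Q}|u-\Pab(m)|\le C\tau^{1/12}$, where $\Pab$ is the projection onto $[\alpha,\beta]$.
\end{lemma}
\begin{proof}
We work in the rescaled variables and may assume that $\tau$ is small. Put $\delta=\tau^{1/12}$.

Suppose first that $m>\beta-\delta$. Take $0\le\psi\in C_c^\infty(Q)$ with $\psi=1$ on $\frac34Q$, and test \eqref{e:1} with $\varphi=\Pi_h\psi$. We have $(\nabla w_h,\nabla\psi)=-(w_h,\Delta\psi)$, and the inverse estimate gives $|(\nabla w_h,\nabla(\varphi-\psi))|\le C\norm{w_h}_Q$. Therefore
\[
\int_{\frac12Q}(\beta-u)\le(\beta-u,\varphi)\le(\beta-m,\varphi)+C\tau^{1/2}\le C\delta,
\]
and the claim follows. The case $m<\alpha+\delta$ is symmetric.

Now let $\alpha+\delta\le m\le\beta-\delta$, and put
\[
v=u-m,\qquad e=f_h-m,\qquad g=q_h+\ell m,\qquad z=q_h+\ell u=g+\ell v .
\]
Then $g$ satisfies \eqref{e:2}, and $u-f_h=v-e$. Let $G$ be the set of $x\in\frac12Q$ such that $\fint_{B_\rho(x)}e^2\le\delta^6$ for all $\rho\le1/16$. The Hardy--Littlewood maximal inequality gives
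\begin{equation}\label{e:G}
|\tfrac12Q\setminus G|\le C\delta^6 .
\end{equation}
For $x\in G$ and $\rho\le1/16$ define
\[
Z(\rho)=\fint_{B_\rho(x)}\Big(\frac{g^2}{\rho^8}+\frac{|\nabla g|^2}{\rho^6}+\frac{w_h^2+(\ell+h^4)v^2+\delta|M_hz|}{\rho^4}\Big).
\]
We claim that there are $\varepsilon_0,C_1>0$ such that
\begin{equation}\label{e:step}
Z(\rho)\le\varepsilon_0\delta^2,\quad\ell\le\varepsilon_0\rho^4,\quad h\le\varepsilon_0\delta\rho\qquad\Longrightarrow\qquad Z(\rho/4)\le\tfrac12Z(\rho)+C_1\delta^6 .
\end{equation}
To prove this, rescale so that $\rho=1$, and write $Z=Z(1)$ and $B_t=B_t(x)$. Let $\varepsilon_0\le1/100$. We denote by $\omega$ any constant that tends to zero with $\varepsilon_0$, independently of $x,\delta,\ell,h$ and $u$. For $h=0$ all interpolation errors below vanish.

\emph{Step 1: $g$ is small.} Write
\begin{equation}\label{e:split}
g=M_hz-\ell M_hv+(g-M_hg).
\end{equation}
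By \eqref{e:Mloc},
\[
\norm g_{L^1(B_{3/4})}\le C(Z/\delta+\ell^{1/2}Z^{1/2}+hZ^{1/2})\le C\varepsilon_0^{1/2}Z^{1/2}.
\]
Since $\norm g_{H^1(B_1)}\le CZ^{1/2}$, interpolation between $L^1$ and $L^6$ gives $\norm g_{B_{3/4}}\le\omega Z^{1/2}$. Test \eqref{e:2} with $\Pi_h(\eta g)$, where the cutoff $\eta$ equals $1$ on $B_{5/8}$ and is supported in $B_{11/16}$. By \eqref{e:super}, $\int\eta|\nabla g|^2\le CZ^{1/2}\norm g_{B_{3/4}}$. Hence
\begin{equation}\label{e:gsmall}
\norm g_{H^1(B_{5/8})}\le\omega Z^{1/2}.
\end{equation}

\emph{Step 2: an energy estimate.} Let now $0\le\eta\le1$ equal $1$ on $B_{7/16}$ and be supported in $B_{1/2}$. Test \eqref{e:2} with $\Pi_h(\eta w_h)$ and \eqref{e:1} with $\Pi_h(\eta g)$, and subtract. Without $\Pi_h$, the second-order terms would give
\[
(\nabla g,\nabla(\eta w_h))-(\nabla w_h,\nabla(\eta g))=(w_h,2\nabla\eta\cdot\nabla g+g\Delta\eta).
\]
This expression and the convection terms are bounded by $C\norm{w_h}_{B_1}\norm g_{H^1(B_{5/8})}$. By \eqref{e:super} and the inverse estimate for $\nabla w_h$, so are the two interpolation errors. Thus
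\[
(w_h,\Pi_h(\eta w_h))-(v-e,\Pi_h(\eta g))\le\omega Z .
\]
Using \eqref{e:super}, \eqref{e:gsmall} and $x\in G$, we obtain
\begin{equation}\label{e:energy}
\int\eta w_h^2-(v,\Pi_h(\eta g))\le\omega Z+C\delta^6 .
\end{equation}

\emph{Step 3: the variational inequality.} In \eqref{e:3} choose the admissible control with nodal values
\[
(1-\eta(x_i))u(x_i)+\eta(x_i)\big(m-\delta\operatorname{sign}(z,\varphi_i)\big).
\]
This gives
\[
-(z,\Pi_h(\eta v))\ge\delta\sum_i\eta(x_i)|(z,\varphi_i)|\ge\delta\int_{B_{3/8}}|M_hz| .
\]
For $h=0$, the control $(1-\eta)u+\eta(m-\delta\operatorname{sign}z)$ gives the same lower bound. Since $g=z-\ell v$, it follows from \eqref{e:super} that
\[
-(g,\Pi_h(\eta v))\ge\delta\int_{B_{3/8}}|M_hz|+\ell\int\eta v^2-ChZ .
\]
To exchange $g$ and $v$ we sum over the cells that meet $B_{1/2}$. We use \eqref{e:super}, \eqref{e:split}, $|v|\le\beta-\alpha$ and $|T|^{1/2}\norm{M_hz}_T\le C\norm{M_hz}_{L^1(T)}$:
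\begin{align*}
|(v,\Pi_h(\eta g))-(g,\Pi_h(\eta v))|&\le Ch\sum_T\norm v_T\norm g_T\\
&\le Ch\big(\norm{M_hz}_{L^1(B_1)}+\ell\norm v_{B_1}^2+h\norm v_{B_1}\norm{\nabla g}_{B_{5/8}}\big)\\
&\le C(h/\delta+h+\omega)Z\le\omega Z .
\end{align*}
In the last line we used $h^2\norm v_{B_1}\le CZ^{1/2}$ and \eqref{e:gsmall}. So \eqref{e:energy} yields
\begin{equation}\label{e:energy2}
\int_{B_{3/8}}\big(w_h^2+\ell v^2+\delta|M_hz|\big)\le\omega Z+C\delta^6 .
\end{equation}

\emph{Step 4: the term $h^4v^2$.} For $h>0$, test \eqref{e:1} with $\Pi_h(\eta v)$, where now $\eta=1$ on $B_{1/4}$ and $\eta$ is supported in $B_{5/16}$. By \eqref{e:super}, inverse estimates and \eqref{e:energy2},
\[
h^4\int\eta v^2\le Ch^5\norm v_{B_1}^2+C\big(h^2\norm e_{B_1}+\norm{w_h}_{B_{3/8}}\big)h^2\norm v_{B_1}\le\omega Z+C\delta^3Z^{1/2}.
\]
Together with \eqref{e:gsmall} and \eqref{e:energy2}, this gives $Z(1/4)\le\omega Z+C\delta^3Z^{1/2}+C\delta^6$. For small $\varepsilon_0$, \eqref{e:step} follows.

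\emph{Step 5: iteration.} Return to the unit cube $Q$ and put $\rho_j=4^{-j}$, $j\ge2$. By hypothesis $Z(\rho_2)\le C\tau^{1/2}=C\delta^6$. Since $\delta$ is small, \eqref{e:step} gives $Z(\rho_j)\le C\delta^6$ up to and including the first $j$ with $\ell>\varepsilon_0\rho_j^4$ or $h>\varepsilon_0\delta\rho_j$.

If $\ell+h>0$, such a $j$ exists. It is independent of $x$ and satisfies $\rho_j^4\le C\delta^{-4}(\ell+h^4)$. Hence $\fint_{B_{\rho_j}(x)}v^2\le C\delta^2$ for all $x\in G$. Covering $G$ by such balls with bounded overlap gives $\int_Gv^2\le C\delta^2$.

If $\ell=h=0$, the bound on $Z(\rho_j)$ holds for all $j$, so the continuous function $q$ vanishes on $G$. Both $q$ and $w$ are in $H^2$, and the gradient of a Sobolev function vanishes a.e.\ on its zero set. So \eqref{e:2} gives $w=0$ a.e.\ on $G$, and then \eqref{e:1} gives $v=e$ a.e.\ on $G$. Thus $\int_Gv^2\le\tau$.

In both cases \eqref{e:G} completes the proof.
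\end{proof}

\subsection{A covering of the domain}
Here $u\in U_{ad}$ is arbitrary, and $w,q\in H^2(\om)$ are the \emph{continuous} quantities associated with it. Define the defect
\[
\gamma=\max_{k\in[\alpha,\beta]}q\,(u-k)=q_+(u-\alpha)+q_-(\beta-u)\ge0 .
\]
\begin{lemma}\label{l:gap}
If $u$ is $(\lambda,h)$-stationary, then $\int_\om\gamma\le C(\lambda+h)$.
\end{lemma}
\begin{proof}
For $v\in U_{ad}$ we have
\[
(q,u-v)=(q_h+\ell u,u-M_hv)+(q-q_h-\ell u,u-M_hv)+(M_hq-q,v).
\]
The first term is nonpositive. The others are at most $C(\lambda+h)$ by Lemma \ref{l:fem} and \eqref{e:M}. Maximize over $v$.
\end{proof}

Fix $\tau>0$. A cube $Q\subset\om$ of side $r\le r_0$ is called \emph{regular} if
\[
\fint_Q|f-f_Q|^2\le\tau\qquad\text{and}\qquad\fint_Q\gamma\le\tau r^4 .
\]
For an integer $K$, the \emph{children} of a cube are the $K^d$ equal cubes into which it splits. For any cube $Q\subset\om$ of side $r$ put
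\[
Y(Q)=\tau+r^{-4}\fint_Q\big(|D^2q|^2+w^2\big).
\]

\begin{lemma}\label{l:alt}
There are absolute constants $K$ and $\Lambda$ such that every regular cube $Q$ has one of the following properties.
\begin{enumerate}
\item[(a)] There are a child $Q'$ and $k\in\{\alpha,\beta\}$ with $\fint_{Q'}|u-k|\le K^3\tau^{1/2}$.
\item[(b)] After rescaling $Q$, we have $\norm w_Q^2+\norm q_{H^1(Q)}^2\le\Lambda\tau$.
\item[(c)] The mean of $Y(Q')$ over the children $Q'\subset\frac12Q$ is at most $K^{-40}Y(Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescale $Q$, so that $\int_Q\gamma\le\tau$. In this proof $C$ is absolute and independent of $K$, and $K$ is a large multiple of $200$. If $|q|>\tau^{1/2}$ throughout a child, then $q$ has one sign there and $\gamma\ge\tau^{1/2}|u-k|$ with $k=\alpha$ or $k=\beta$. This gives (a). So assume that each child contains a point where $|q|\le\tau^{1/2}$.

The cubes $D_j=(\frac12+\frac j{100})Q$, $0\le j\le50$, are unions of children. Put $E_j=\int_{D_j}(|D^2q|^2+w^2)$. The embedding $H^2\subset C^0$ and Poincar\'e's inequality on each child give
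\[
\norm q_{D_j}\le C\big(\tau^{1/2}+K^{-1}\norm{\nabla q}_{D_j}+K^{-2}\norm{D^2q}_{D_j}\big).
\]
We also have $\norm{\nabla q}_{D_j}\le C(\norm q_{D_j}^{1/2}\norm{D^2q}_{D_j}^{1/2}+\norm q_{D_j})$. For large $K$ we conclude that $\norm q_{D_j}\le C(\tau^{1/2}+K^{-2}E_j^{1/2})$, and then that
\begin{equation}\label{e:zeros}
n_j:=\norm q_{H^1(D_j)}\le C\big(K^{-1}E_j^{1/2}+K\tau^{1/2}\big).
\end{equation}

Let $k=\Pab(f_Q)$. Test \eqref{e:1} with a fixed $0\le\psi\in C_c^\infty(D_0)$ of integral one, and integrate by parts. Since $(u,\psi)\in[\alpha,\beta]$, we get $|f_Q-k|\le|f_Q-(u,\psi)|\le C(E_0^{1/2}+\tau^{1/2})$. Hence
\begin{equation}\label{e:dist}
\norm{f-k}_Q\le C\big(E_0^{1/2}+\tau^{1/2}\big).
\end{equation}

Let $j\ge1$, and let $0\le\eta\le1$ be a cutoff supported in $D_j$ with $\eta=1$ on $D_{j-1}$. By \eqref{e:2}, $\norm{\Delta(\eta q)+\eta w}\le Cn_j$. Testing \eqref{e:1} with $\eta q$ therefore gives
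\[
\int\eta w^2\le CE_j^{1/2}n_j+\int\eta(u-f)q\le CE_j^{1/2}n_j+\tau+\norm{f-k}_Q\,n_j,
\]
because $(u-k)q\le\gamma$. Moreover,
\[
\norm{D^2q}_{D_{j-1}}\le\norm{D^2(\eta q)}=\norm{\Delta(\eta q)}\le\norm{\eta w}+Cn_j .
\]
With \eqref{e:zeros}, \eqref{e:dist} and Young's inequality we arrive at
\[
E_{j-1}\le C\big(E_j^{1/2}+\tau^{1/2}+n_j\big)n_j+C\tau\le CK^{-1}E_j+CK^3\tau .
\]
Fix $K$ so large that $(C/K)^{50}\le K^{-45}$. Fifty iterations give $E_0\le K^{-45}E_{50}+\Lambda_1\tau$. Since $Y(Q)=\tau+E_{50}$, the mean in (c) is
\[
\tau+2^dK^4E_0\le8K^{-41}Y(Q)+\Lambda_2\tau,
\]
where $\Lambda_1,\Lambda_2$ are absolute. If $Y(Q)\ge2K^{40}\Lambda_2\tau$, then (c) holds. Otherwise (b) follows from \eqref{e:zeros} with $j=50$.
\end{proof}

\begin{lemma}\label{l:cover}
There is an absolute constant $N$ with the following property. Let $\varrho>0$ be small, $\tau=\varrho^\sigma$ and $\int_\om\gamma\le\varrho^{4N+2}$. Then $\om$ is covered, up to a set of measure $C\tau$, by a family $\mathcal G$ of disjoint cubes from the nested grids of widths $\varrho K^{-j}\ge\varrho^N$, $j\ge0$. Each $Q'\in\mathcal G$ is a child of a regular cube $Q$. Either $Q'$ satisfies the inequality in {\rm(a)}, or $Q$ satisfies {\rm(b)} and $Q'\subset\frac12Q$.
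\end{lemma}
\begin{proof}
Let $\mathcal A_0$ consist of the grid cubes of side $\varrho$ contained in $\om$. They miss a set of measure at most $C\varrho$. Given $\mathcal A_n$, discard the cubes that are not regular. If a remaining cube $Q$ satisfies (a) or (b), put one child as in the statement into $\mathcal G$ and the other children into $\mathcal A_{n+1}$. Otherwise $Q$ satisfies (c), and we put all its children into $\mathcal A_{n+1}$.

For $0<\varepsilon<1$ let $S_n=\sum_{Q\in\mathcal A_n}|Q|Y(Q)^\varepsilon$. The mean of $Y$ over all children of $Q$ is at most $K^4Y(Q)$. In cases (a) and (b), H\"older's inequality shows that the children of $Q$ contribute at most
\[
(1-K^{-3})^{1-\varepsilon}K^{4\varepsilon}\cdot|Q|Y(Q)^\varepsilon
\]
to $S_{n+1}$. In case (c), the mean of $Y$ over the children outside $\frac12Q$ is at most $2K^4Y(Q)\le K^5Y(Q)$. The children inside $\frac12Q$ fill at least one eighth of $Q$. By Jensen's inequality the contribution is at most
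\[
\big(\tfrac18K^{-40\varepsilon}+\tfrac78K^{5\varepsilon}\big)\cdot|Q|Y(Q)^\varepsilon .
\]
Both factors are less than one for a small absolute $\varepsilon$: the first by continuity, and the second because its derivative at $\varepsilon=0$ is $-\frac58\log K$. Hence $S_{n+1}\le\kappa S_n$ with an absolute $\kappa<1$.

By \eqref{e:state}, $S_0\le C\varrho^{-4\varepsilon}$. Since $Y\ge\tau\ge\varrho$, the cubes of $\mathcal A_n$ have total measure at most $C\kappa^n\varrho^{-5}$. Stop at the first $n$ with $\kappa^n\le\varrho^6$. This measure is then at most $C\varrho$. For $\varrho\le1/K$ we have $\varrho K^{-n}\ge\varrho^N$ with $N=2+6\log K/\log(1/\kappa)$.

It remains to estimate the discarded cubes, which are disjoint. Since $f\in H^\sigma$, we have $\sum_Q\int_Q|f-f_Q|^2\le Cr^{2\sigma}$ for disjoint cubes of side $r$. Summing over the generations, the cubes that violate the first regularity condition have measure at most $C\varrho^{2\sigma}/\tau=C\tau$. Those that violate the second have measure at most $\tau^{-1}\varrho^{-4N}\int_\om\gamma\le\tau$.
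\end{proof}

\subsection{Uniform regularity}
\begin{theorem}\label{t:reg}
There is an absolute constant $\theta\in(0,1)$ such that the following holds under Assumption \ref{a:1} and, if $h>0$, Assumption \ref{a:2}. For all $\lambda\in[0,1]$ and $h\in[0,h_0]$, every $(\lambda,h)$-stationary control $u$ satisfies
\[
\norm u_{H^{\theta\sigma}(\om)}\le C,
\]
with $C$ independent of $\lambda$, $h$ and $u$.
\end{theorem}
\begin{proof}
Extend $u$ by zero and put $N_1=6N+3$. We show that, for small $t=|\xi|$,
\begin{equation}\label{e:shift}
\norm{u(\cdot+\xi)-u}_{\R^d}\le Ct^{\sigma/(192N_1)}.
\end{equation}
As $u$ is bounded, this bounds the Slobodeckij norm of order $\theta\sigma$ for $\theta=1/(200N_1)$.

\emph{Case 1: $h\ge t^{1/2}$.} By the inverse estimate, the left side of \eqref{e:shift} is at most $Ct/h\le Ct^{1/2}$.

\emph{Case 2: $h<t^{1/2}$ and $\lambda\ge t^{1/8}$.} Let $g=-p_h(u)/\lambda$ and $\hat u=\Pab(g)$. Both have $H_0^1$ norm at most $C/\lambda$. The controls $u$ and $\hat u$ are the $L^2$ projections of $g$ onto $U_{ad,h}$ and $U_{ad}$. By \eqref{e:M},
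\[
\norm{u-\hat u}^2\le\norm{u-g}^2-\norm{\hat u-g}^2\le\norm{M_h\hat u-g}^2-\norm{\hat u-g}^2\le Ch/\lambda^2 .
\]
So the left side of \eqref{e:shift} is at most $C(t+h^{1/2})/\lambda\le Ct^{1/8}$.

\emph{Case 3: $h,\lambda\le t^{1/8}$.} Define $\varrho$ by $\varrho^{N_1}=t^{1/8}$, and let $\tau=\varrho^\sigma$. By Lemma \ref{l:gap} we may apply Lemma \ref{l:cover}. Remove from $\mathcal G$ the cubes whose parent $Q$ has $\fint_Q|f-f_h|^2>\tau$. The maximal such parents are disjoint, so we lose a set of measure at most $Ch^{2\sigma}/\tau\le C\tau$.

Let $Q'\subset\frac12Q$ be a remaining cube whose parent $Q$, of side $r\ge\varrho^N$, satisfies (b). By Lemma \ref{l:fem}, the rescaled value of $\norm{w-w_h}_Q^2+\norm{q-q_h}_{H^1(Q)}^2$ is at most $Cr^{-11}h^2\le C\tau$. Also $h/r+\ell/r^4\le C\tau$. So Lemma \ref{l:flat} applies with $m=f_Q$ and with $C\tau$ in place of $\tau$.

Consequently, on every remaining $Q'\in\mathcal G$ there is a constant $k\in[\alpha,\beta]$ with $\fint_{Q'}|u-k|\le C\tau^{1/12}$. Let $\tilde u$ equal these constants on these cubes and zero elsewhere. Then $\norm{u-\tilde u}_{L^1}\le C\tau^{1/12}$, and $\tilde u$ has total variation at most $C\varrho^{-N}$. Therefore
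\[
\norm{u(\cdot+\xi)-u}_{L^1(\R^d)}\le C\big(\varrho^{\sigma/12}+t\varrho^{-N}\big)\le Ct^{\sigma/(96N_1)}.
\]
Since $u$ is bounded, \eqref{e:shift} follows.
\end{proof}

\begin{remark}
For $h=0$ the theorem also holds for some discontinuous targets. It suffices that $\om$ is, up to a null set, a finite disjoint union of Lipschitz domains, and that $y_d$ is $H^{2+\sigma}$ on each. Indeed, Lemma \ref{l:state} needs only $y_d\in L^2$, and \eqref{e:1} holds inside each subdomain. In Lemma \ref{l:cover}, let $\mathcal A_0$ consist of the cubes that lie in a single subdomain.
\end{remark}

\subsection{The order of convergence}
From now on $s=\theta\sigma<1/2$.

\begin{theorem}\label{t:err}
Let Assumptions \ref{a:1} and \ref{a:2} hold, and let $\lambda\in[0,1]$.
\begin{enumerate}
\item[(i)] If $\bar u$ is $(\lambda,0)$-stationary and $\bar u_h$ is $(\lambda',h)$-stationary for some $\lambda'\in[0,1]$, then
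\[
\norm{\bar u-\bar u_h}\le C\big(\norm{y(\bar u)-y_h(\bar u_h)}+h\big)^{s/(2+s)}.
\]
\item[(ii)] Let $\bar u$ satisfy the growth condition \eqref{e:growth}. Then for $0<h\le h_1$ there is a local solution $\bar u_h$ of $\mathbf{(P_{\lambda,h})}$ with
\[
\norm{\bar u-\bar u_h}\le Ch^{s/5}.
\]
Here $C$ and $h_1>0$ depend on $\mu$ and $R$, but not otherwise on $\lambda$. If $R=\infty$, the estimate holds for every global solution of $\mathbf{(P_{\lambda,h})}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) With $g=\bar u-\bar u_h$ we have $\norm g\le|g|_{-2}^{s/(2+s)}|g|_s^{2/(2+s)}$. Apply \eqref{e:neg} and Lemma \ref{l:fem} to the first factor, and Theorem \ref{t:reg} to the second.

(ii) Let $\bar u_h$ minimize $j_{\lambda,h}$ among the $v\in U_{ad,h}$ with $\norm{y(v)-\bar y}\le R$. By \eqref{e:M} and duality, $\norm{M_h\bar u-\bar u}_{H^{-1}}\le Ch$. Hence $\norm{y(M_h\bar u)-\bar y}\le Ch$, and $M_h\bar u$ is a competitor for small $h$. Moreover, $\norm{M_h\bar u}\le\norm{\bar u}$, and $|j_{\lambda,h}-j_\lambda|\le Ch$ on $U_{ad,h}$. Therefore
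\[
\mu\norm{y(\bar u_h)-\bar y}^2\le j_\lambda(\bar u_h)-j_\lambda(\bar u)\le j_\lambda(M_h\bar u)-j_\lambda(\bar u)+Ch\le Ch .
\]
For small $h$ the additional constraint is thus inactive, and $\bar u_h$ is a local solution. Both controls are stationary, so (i) gives the order $s/(4+2s)\ge s/5$.
\end{proof}

Theorem \ref{t:reg} also says that a fractional source condition holds automatically. The usual argument of regularization theory \cite{EHN} turns this into a rate.

\begin{lemma}\label{l:tik}
Let $\bar u$ satisfy \eqref{e:growth} for $\mathbf{(P_0)}$, and let $\bar u\in H^t(\om)$ with $0<t<1/2$. For $\lambda>0$ let $u_\lambda$ minimize $j_\lambda$ among the $v\in U_{ad}$ with $\norm{y(v)-\bar y}\le R$. Then, with $C$ depending also on $\mu$, $t$ and $\norm{\bar u}_{H^t}$,
\[
\norm{u_\lambda-\bar u}\le C\lambda^{t/4},\qquad\norm{y(u_\lambda)-\bar y}\le C\lambda^{1/2+t/4}.
\]
In particular, $u_\lambda$ is a local solution of $\mathbf{(P_\lambda)}$ for small $\lambda$.
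\end{lemma}
\begin{proof}
Put $g=u_\lambda-\bar u$ and $S^2=\mu\norm{y(u_\lambda)-\bar y}^2+\frac\lambda2\norm g^2$. From $j_\lambda(u_\lambda)\le j_\lambda(\bar u)$, \eqref{e:growth} and \eqref{e:neg} we get
\[
S^2\le-\lambda(\bar u,g)\le\lambda|\bar u|_t\,|g|_{-2}^{t/2}\norm g^{1-t/2}\le C\lambda^{1/2+t/4}S .\qedhere
\]
\end{proof}

\begin{corollary}
Let $b=0$ and let Assumptions \ref{a:1} and \ref{a:2} hold. For $\lambda\in[0,1]$ and $0<h\le h_0$, the unique solutions $\bar u_\lambda$ of $\mathbf{(P_\lambda)}$ and $\bar u_{\lambda,h}$ of $\mathbf{(P_{\lambda,h})}$ satisfy
\[
\norm{\bar u_\lambda-\bar u_{\lambda,h}}\le Ch^{s/5},\qquad\norm{\bar u_\lambda-\bar u_0}\le C\lambda^{s/4}.
\]
\end{corollary}
\begin{proof}
The discrete cost is strictly convex, since $u\mapsto y_h(u)$ is linear and injective on $V_h$. Condition \eqref{e:growth} holds with $\mu=1/2$ and $R=\infty$. Apply Theorems \ref{t:reg} and \ref{t:err} and Lemma \ref{l:tik}.
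\end{proof}

\begin{remark}
Suppose that a $(0,0)$-stationary control $\bar u$ is bang-bang, and put $\zeta=(\alpha+\beta-2\bar u)/(\beta-\alpha)\in H^s(\om)$. For every $v\in U_{ad}$,
\[
\norm{v-\bar u}_{L^1}=(\zeta,v-\bar u)\le|\zeta|_s|v-\bar u|_{-s}\le C\norm{y(v)-y(\bar u)}^{s/2}.
\]
So \eqref{e:growth} implies growth of order $4/s$ in the $L^1$ norm of the control. Growth of this type is usually assumed, or derived from the measure condition, see \cite{Jo}.
\end{remark}

\subsection{An improved estimate in one dimension}
In one dimension a monotone flux counts the switching points and replaces Lemma \ref{l:cover}.

\begin{theorem}\label{t:1d}
Let $\om=(0,1)$ and $y_d\in C^\infty([0,1])$. Then every $(0,0)$-stationary control $u$ belongs to $H^{1/2-\varepsilon}(0,1)$ for all $\varepsilon>0$. If $u$ also satisfies the growth condition for $\mathbf{(P_0)}$, then the controls of Lemma \ref{l:tik} satisfy $\norm{u_\lambda-u}\le C_\varepsilon\lambda^{1/8-\varepsilon}$.
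\end{theorem}
\begin{proof}
Fix $0<\varepsilon<1$; constants may depend on it. For small $t>0$ we construct $\tilde u$ with
\begin{equation}\label{e:bv}
\norm{u-\tilde u}_{L^1}\le Ct,\qquad\norm{\tilde u}_{BV}\le Ct^{-\varepsilon}|\log t| .
\end{equation}
Then $\norm{u(\cdot+t)-u}_\R^2\le Ct^{1-\varepsilon}|\log t|$. This proves the first claim, and Lemma \ref{l:tik} gives the second.

Put $\vartheta=t^{66}$. Split $[0,1]$ into $O(t^{-\varepsilon})$ intervals of length at most $t^\varepsilon$. On each of them $f$ is within $\vartheta$ of a Taylor polynomial whose degree depends only on $\varepsilon$. Split again where this polynomial crosses $\alpha-2\vartheta$ or $\beta+2\vartheta$. We obtain $O(t^{-\varepsilon})$ closed intervals $I$, and on each one
\[
f>\beta,\qquad\text{or}\qquad f<\alpha,\qquad\text{or}\qquad|f-\Pab f|\le3\vartheta .
\]
The equations are $(-w'+aw)'=u-f$ and $-q''-cq'=w$. The control is constant on every interval where $q\ne0$.

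In the first two cases $-w'+aw$ is strictly monotone on $I$. By Rolle's theorem with integrating factors, $w$, $q'$ and $q$ have at most two, three and four zeros, respectively. So $u$ is a step function on $I$ with at most four jumps.

In the third case we may assume that $q$ has at least two zeros in $I$. Let $x_-<x_+$ be the extreme ones. Since $q'$ vanishes between them and $q''$ is bounded, $|q'|\le Ct^\varepsilon$ on $I$. Put $\Phi=w'q-wq'-awq$. We have $c-a=bw/(2\nu^2)$ and $(u-\Pab f)q\le0$. For small $t$ it follows that
\[
\Phi'=w^2\Big(1+\frac{bq'}{2\nu^2}\Big)-(u-f)q\ge\frac12w^2-C_0\vartheta\qquad\text{on }I,
\]
with a constant $C_0>0$. So $\Psi(x)=\Phi(x)+C_0\vartheta x$ is bounded and satisfies $\Psi'\ge w^2/2$ on $I$.

Let $A=(x_0,x_1)$ be a component of $\{q\ne0\}\cap(x_-,x_+)$, and put $[\Psi]_A=\Psi(x_1)-\Psi(x_0)$. Testing the equation for $q$ with $q$ on $A$, and using $\norm q_A\le|A|\norm{q'}_A$, we get
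\begin{equation}\label{e:comp}
\norm{q'}_A\le2|A|\norm w_A .
\end{equation}
Hence
\[
\Big|\int_A\Phi\Big|=\Big|\int_A(2wq'+awq)\Big|\le5|A|\norm w_A^2\le10|A|\,[\Psi]_A .
\]
As $\Psi$ is monotone, $\sup_A|\Psi|\le11[\Psi]_A+C_0\vartheta$. Call $A$ \emph{large} if $\sup_A|\Psi|\ge2C_0\vartheta$. In that case $[\Psi]_A\ge\frac1{22}\sup_A|\Psi|$, and so
\[
\int_A\frac{\Psi'}{|\Psi|+C_0\vartheta}\ge\frac1{33}.
\]
The same integral over $I$ is $O(|\log t|)$. Thus there are $O(|\log t|)$ large components.

Removing them from $[x_-,x_+]$ leaves $O(|\log t|)$ intervals $I'$. The other components lie in $\{|\Psi|\le2C_0\vartheta\}$, so their values $\norm w_A^2\le2[\Psi]_A$ add up to at most $8C_0\vartheta$. Also $q'=w=0$ a.e.\ on $\{q=0\}$. By \eqref{e:comp},
\[
\norm w_{I'}^2+\norm q_{H^1(I')}^2\le C\vartheta .
\]
Let $Q\subset I'$ be any interval of length $r=t^6$. Since $\vartheta r^{-9}=r^2$ and $f$ is Lipschitz, Lemma \ref{l:flat} applies to $Q$ with $m=f_Q$ and $\tau=Cr^2$. Summing over such intervals gives $\int_{I'}|u-\Pab f|\le C(t|I'|+t^6)$.

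Set $\tilde u=\Pab f$ on all the intervals $I'$, and $\tilde u=u$ elsewhere. This function is bounded and has $O(t^{-\varepsilon}|\log t|)$ jumps. Between them it is constant or equals $\Pab f$. This proves \eqref{e:bv}.
\end{proof}

\section{Examples}\label{s:ex}
The following examples test the hypotheses and the exponents. In all of them $\om=(0,1)$, $\nu=1$ and $b=0$.

\begin{example}[Smoothness of the target is needed]
For any $g\in U_{ad}$, the target $y_d=y(g)$ lies in $W^{2,\infty}(0,1)$, and $g$ solves $\mathbf{(P_0)}$. So $y_d\in W^{2,\infty}$ gives no Sobolev regularity of positive order for the control.
\end{example}

\begin{example}[The exponent $1/2$]
Let $\beta=-\alpha=1$ and $y_d=\sin2\pi x$. The control $\bar u=\operatorname{sign}(\frac12-x)$, its state and its adjoint state are odd about $x=\frac12$. On $(0,\frac12)$ we have $\bar y=\frac12x(\frac12-x)<y_d$, and hence $\bar p<0$. So $\bar u$ solves $\mathbf{(P_0)}$, and $\bar u\notin H^{1/2}$.
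\end{example}

\begin{example}[The exponent $1/8$]
Let $\beta=-\alpha=2$ and $y_d=\frac12x(1-x)$, so that $\bar u_0=1$. Without constraints, the regularized solution is
\[
\bar u_\lambda=\sum_{k\text{ odd}}\frac4{\pi k}\,\frac{\sin k\pi x}{1+\lambda\pi^4k^4}.
\]
The partial sums of the sine series of $1$ are bounded by $2$, so $\bar u_\lambda$ is admissible by Abel summation. The terms with $k\ge\lambda^{-1/4}$ show that $\norm{\bar u_\lambda-\bar u_0}\ge c\lambda^{1/8}$ with $c>0$.
\end{example}

\begin{example}[The discrete target matters]
Keep $y_d=\frac12x(1-x)$, let $\lambda=0$, and use the exact target in the discrete cost. Let the cell lengths repeat the pattern $k,k,2k$, with $k=1/(4n)$. Without constraints, the discrete optimal state is $\Pi_hy_d+g$, where $g$ is the $L^2$ projection of $y_d-\Pi_hy_d$ onto $V_h$. The mass matrix is strictly diagonally dominant, so $\norm g_{L^\infty}\le Ck^2$ and the associated controls $\bar u_h$ are uniformly bounded. They are therefore optimal if $\beta=-\alpha$ is a sufficiently large constant.

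Up to boundary layers that decay geometrically, $g$ takes one value $g_1$ at the nodes between two short cells and one value $g_2$ at the other nodes. These satisfy
\[
2g_1+g_2=k^2/4,\qquad g_1+8g_2=9k^2/4 ,
\]
so $g_2-g_1=3k^2/10$. At the $n$ nodes of the first kind, again up to the boundary layers,
\[
(\bar u_h-1,\varphi_i)=(g',\varphi_i')=-3k/5 .
\]
Hence $\liminf_{n\to\infty}\norm{\bar u_h-\bar u_0}_{L^1}\ge3/20$. The second inequality in Assumption \ref{a:2} therefore cannot be dropped, even for a polynomial target.
\end{example}

\end{document}
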